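# One CNF for Both Players: Term-Resolution, Q-Resolution, and Extended Frege

Claude

*Autonomous unpublished manuscript*

**Abstract.** Term-resolution can be exponentially inefficient on quantified Boolean formulas (QBFs) with a CNF matrix, and this is commonly taken as an argument for non-CNF solvers. This paper asks whether the weakness survives a better choice of CNF. We give a polynomial-time CNF encoding of circuits on which plain term-resolution and plain Q-resolution *both* p-simulate resolution on the circuit and its negation, for inputs with any fixed number of quantifier blocks and innermost gate variables. If the encoder also receives a unary bound on the proof size, the two calculi simulate even extended QBF Frege, on all inputs. In fact, the disjoint NP pair "short term-resolution proof versus short Q-resolution refutation" is polynomially equivalent to the canonical pair of Extended Frege. Our encodings add many quantifier blocks. For any fixed number of blocks, the same pair is equivalent to the canonical pair of resolution. Consequently, an encoder with a size bound can do with a constant number of additional blocks if and only if the canonical pair of Extended Frege reduces to that of resolution.

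## 1 Introduction

Proof complexity tells us what a solver cannot do, however good its heuristics are. For search-based QBF solvers the two basic calculi are *Q-resolution* [14], which certifies false formulas, and *term-resolution* [11], which certifies true ones. Both take a prenex formula with a CNF matrix (QCNF). This format favors Q-resolution, which starts from single clauses, over term-resolution, which must start from models of the whole matrix.

The practical cost of this asymmetry was documented by Ansótegui, Gomes, and Selman [1]. It led to solvers that keep two representations, one of the formula and one of its negation [12,19,21]. Janota [13] gave this development a theoretical basis. He proved that term-resolution needs $2^k$ steps when all models contain $k$ universal literals, and that refuting the negation can be exponentially shorter. He also showed that gate definitions are easy to handle in this way if resolution on universal variables is allowed, and asked whether Q-resolution suffices.

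Such lower bounds concern particular CNFs. This paper asks about the format itself: *is there one CNF encoding that is good for both calculi?* It is easy to serve either one. The difficulty is that the encoder does not know whether its input is true or false.

We first show that the obvious attempt fails, since the answer to Janota's question is negative (Section 3). The main results are the following.

- There is a polynomial-time CNF encoding of circuits on which term-resolution and Q-resolution both simulate resolution over the two Tseitin representations, with gates quantified innermost. The overhead is polynomial for each fixed number of blocks in the input (Theorem 1).
- Distinguishing QCNFs with short term-resolution proofs from QCNFs with short Q-resolution refutations is polynomially equivalent to the canonical pair of Extended Frege (Theorem 2). Given a bound on the proof size, one truth-preserving encoding lets the two calculi simulate extended QBF Frege on all inputs (Theorem 3).
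- For any fixed number of blocks, the same problem is equivalent to the canonical pair of resolution (Theorem 4). So the additional alternations in Theorem 3 can be avoided exactly if the two canonical pairs are equivalent (Theorem 5).

A simulation that may re-encode its input given a size bound is an *effectively polynomial simulation* in the sense of Pitassi and Santhanam [16]. They showed that the quantified calculus $G_0$ effectively simulates every QBF proof system. That result is one-sided, so the encoded formula can simply guess a proof. Here one formula has to serve both outcomes, and Theorem 2 determines how much can then be simulated.

Our encoding uses the circuit evaluation game of Chandra, Kozen, and Stockmeyer [7], and flags for illegal moves in the spirit of [1]. The new ingredient lets each player *derive* the gate definitions over the other player's variables, while remembering almost none of its own moves. The enumeration of tuples of lines in Theorems 1 and 4 is related to known simulations for bounded alternation [3,6].

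All results are about the size of proofs. We make no claim that a particular solver finds them (cf. [4]).

## 2 Preliminaries

Assignments are partial, and we identify an assignment with the set of literals that it makes true. Assignments are *compatible* if their union is an assignment. A *model* of a CNF is an assignment that contains a literal of every clause. Clauses are non-tautological.

A prefix consists of alternating *blocks*. The *level* $\mathrm{lv}$ of a variable or literal is the index of its block. We view a QBF as a game between the players $\exists$ and $\forall$, each of whom *owns* the variables with its quantifier. Throughout, $P$ is a player and $O$ is the opponent.

### 2.1 Q-Resolution and Term-Resolution

Represent a term by the least assignment satisfying it, and a clause by the least assignment falsifying it. The two calculi then have the same form. A *derivation for $P$* from a QCNF is a sequence of assignments, called *lines*, produced by these rules.

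- *Axiom.* For $P=\exists$, a model of the matrix. For $P=\forall$, the assignment falsifying a clause of the matrix.
- *Resolution.* From $\rho_0\cup\{x=0\}$ and $\rho_1\cup\{x=1\}$ derive $\rho_0\cup\rho_1$. Here $O$ owns $x$, and $\rho_0,\rho_1$ are compatible and do not assign $x$.
- *Reduction.* Delete from a line a variable that is owned by $P$ and has maximal level in that line.

A *proof for $P$* ends with the empty line, and its *size* is the number of lines. It is a term-resolution proof if $P=\exists$ and a Q-resolution refutation if $P=\forall$. Requiring reductions to go innermost first changes the size by at most a factor of the number of variables. *QU-resolution* [20] is Q-resolution with arbitrary pivots.

We say that $P$ has *obtained* $\rho$ if it has derived a subset of $\rho$. Resolution and reduction apply to obtained assignments at a cost of at most one line: if the variable to be removed is missing from a derived subset, that subset already serves. In particular, if all extensions of $\rho$ to $r$ further variables of $O$ are obtained, then $\rho$ is obtained in fewer than $2^r$ steps. We call this a *case split*.

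### 2.2 Circuits and Dual Proofs

A *circuit* $K$ has inputs $X$ and binary NAND gates $g_1,\dots,g_m$ in topological order, with output $g_m$. Inputs and gates are its *nodes*. A gate need not feed the output. The CNF $\mathrm{Def}(K)$ contains, for each gate $g=\mathrm{NAND}(v,w)$, the clauses $\bar v\lor\bar w\lor\bar g$, $\;v\lor g$, and $w\lor g$.

A *circuit QBF* is $\Psi=\mathcal P.K$, where $\mathcal P$ quantifies $X$. With $\overline{\mathcal P}$ the prefix with all quantifiers inverted, put
$$\Psi^\forall=\mathcal P\,\exists g_1\dots g_m.\ \mathrm{Def}(K)\land g_m,\qquad \Psi^\exists=\overline{\mathcal P}\,\exists g_1\dots g_m.\ \mathrm{Def}(K)\land\bar g_m .$$
Player $P$ wins $\Psi$ iff $\Psi^P$ is false. A *dual proof for $P$* is a QU-resolution refutation of $\Psi^P$. Dual proofs model resolution in a solver that keeps both representations. The universal variables of $\Psi^P$ are exactly the inputs that $P$ owns in $\Psi$.

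### 2.3 Proof Complexity

An *extended resolution* (ER) refutation of a CNF $F$ consists of a circuit $H$ over the variables of $F$ and a resolution refutation of $F\land\mathrm{Def}(H)$. ER is p-equivalent to Extended Frege [10].

A *pair* consists of two disjoint NP sets. We write $(L_0,L_1)\le(L_0',L_1')$ if a polynomial-time function maps $L_0$ into $L_0'$ and $L_1$ into $L_1'$. We write $\equiv$ for reducibility in both directions. The *canonical pair* $\mathrm{Can}(\mathcal S)$ of a propositional system $\mathcal S$ [17,18] is
$$\big(\{(F,1^s): F\text{ is satisfiable}\},\ \{(F,1^s): F\text{ has an }\mathcal S\text{-refutation of size}\le s\}\big).$$
The corresponding pair for QCNFs is
$$\mathrm{QP}=\big(\{(\Phi,1^s):\Phi\text{ has a proof for }\exists\text{ of size}\le s\},\ \{(\Phi,1^s):\Phi\text{ has a proof for }\forall\text{ of size}\le s\}\big).$$
Its restriction to formulas with at most $d$ blocks is $\mathrm{QP}_d$. The pair $\mathrm{DP}$ is defined in the same way from dual proofs of circuit QBFs of the form $\exists X\forall Y.K$.

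## 3 The Heel of Variable Definitions

The usual encoding $\Psi^\forall$ serves only the universal player. If $k$ universal inputs feed inverters, then every model assigns them all, and term-resolution needs $2^k$ lines [13].

Janota's negation $\mathrm{Neg}(\Phi)$ inverts the quantifiers of $\Phi$ and adds, for each clause $C$, an existential variable $n_C$ placed after the variables of $C$. Its clauses are $\bar l\lor n_C$ for $l\in C$, and $\bigvee_C\bar n_C$. With the $n_C$ innermost, the encoding $\mathrm{Neg}(\Psi^\exists)$ serves the existential player, because falsifying any one clause of $\Psi^\exists$ gives a model. But now $\forall$ owns the gates and has to show that their definitions can be met. This can be hard for Q-resolution, wherever the $n_C$ are placed.

**Proposition 1.** *Let*
$$\Phi_N=\forall x_1\dots x_N\,\exists y_1\dots y_N\,z_1\dots z_N.\ \bigwedge_i (x_i\lor y_i)(\bar x_i\lor\bar y_i)(y_i\lor z_i)(\bar y_i\lor\bar z_i).$$
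*If the variables are kept in this order, every Q-resolution refutation of $\mathrm{Neg}(\Phi_N)$ has at least $2^N$ lines.*

*Proof.* Fix a total assignment $\tau$ to the $x_i$ and walk from the empty line to an axiom. At a reduction go to the premise. At a pivot $x_i$ follow $\tau$. At a pivot $n_C$ choose the value 1 iff the current line together with $\tau$ satisfies $C$.

A universal variable enters the current line only at a reduction, hence never while a later existential variable is present. So $C$ stays unsatisfied as long as $n_C=0$ is present, and the walk ends in the axiom where all $n_C$ are 1. Let $\rho_C$ be the line at which $n_C$ is chosen for the last time. Then $\rho_C\cup\tau$ satisfies $C$, and no universal variable preceding $n_C$ enters afterwards.

Let $\rho$ be the first of the lines $\rho_C$ for which $C$ mentions some $z_i$. No $y_i$ enters after $\rho$. The variable $z_i$ does not enter between the lines of $y_i\lor z_i$ and $\bar y_i\lor\bar z_i$, so it cannot satisfy both clauses. Hence one of these two lines assigns $y_i$, and so does $\rho$.

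One of the clauses on $x_i,y_i$ forces $y_i=1-\tau(x_i)$ in its line. The variable $y_i$ does not enter between that line and $\rho$, whichever comes first. Thus $\rho(y_i)=1-\tau(x_i)$ for all $i$, and distinct $\tau$ give distinct lines. ∎

The matrix of $\Phi_N$ consists of definitions of inverters only, so this answers the closing question of [13] negatively.

## 4 A Remedy within CNF

A player can resolve only on the opponent's variables, so each player wants the other one to own the gates. We let *both* announce the value of every gate, and we let either dispute an announcement of the other. A dispute is settled by descending through the circuit to an input. Its outcome does not depend on the earlier announcements, so a player need not remember its own. The opponent's earlier announcements, already known to obey the definitions, tell the player how to win the dispute.

**Theorem 1.** *From a circuit $K$ one can compute in polynomial time a prefix $\mathcal Q$ on fresh variables and a CNF $\phi$ with the following properties.*

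1. *Under every total assignment to $X$, the formula $\mathcal Q.\phi$ has the same value as $K$.*
2. *Let $\Psi=\mathcal P.K$ have $d$ blocks, and let $P$ be either player. If $\Psi$ has a dual proof for $P$ of size $s$, then $\Gamma(\Psi)=\mathcal P\mathcal Q.\phi$ has a proof for $P$ of size $s^{\lceil d/2\rceil+1}\cdot\mathrm{poly}(|\Psi|)$. It is computable from the dual proof in time polynomial in this bound.*

### 4.1 The Encoding

Consider a game on an acyclic graph. The players move alternately, $\exists$ in odd rounds and $\forall$ in even rounds. A player without a legal move loses. The positions are:

- the start $S$ and a position $\mathit{End}$;
- *announcements* $A(t,b)$ for $1\le t\le2m$, meaning that the mover of round $t$ has announced $g_{\lceil t/2\rceil}=b$;
- *disputes* $D(v,b)$ for nodes $v$, meaning that the player about to move must defend $v=b$.

The moves are the following, where $b,b'\in\{0,1\}$.

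| From | To | Restriction |
|---|---|---|
| $S$ | $A(1,b)$ | |
| $A(t,b)$ | $A(t+1,b')$ | $t<2m$ |
| $A(t,b)$ | $D(g_{\lceil t/2\rceil},b)$ | |
| $A(2m,b)$ | $D(g_m,0)$ | |
| $D(v,0)$ | $D(v,1)$ | |
| $D(g,1)$ | $D(v,1)$ | $v$ is an argument of the gate $g$ |
| $D(x,1)$ | $\mathit{End}$ | $x$ is an input |

The last move is legal only under the *condition* $x=1$. All other moves are always legal.

By induction on $v$, the player about to move at $D(v,b)$ wins iff $v$ has the value $b$. Hence $\exists$ wins from $S$ if $K=1$, and $\forall$ wins if $K=0$. The winner announces correct values and disputes the first incorrect one. If no announcement is disputed, the play reaches $D(g_m,0)$ with $\forall$ to move.

Let $h(p)$ be the length of a longest path from the position $p$, ignoring conditions, and let $R=h(S)+1$. Code positions by $\ell$-bit strings, with $2^\ell=O(|K|)$. Choose the codes so that $A(t,0)$ and $A(t,1)$ differ only in the first bit, which is the announced value. Put
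$$\mathcal Q=\exists M_1\forall c_1\ \forall M_2\exists c_2\ \exists M_3\forall c_3\cdots$$
with $R$ rounds. The $\ell$ variables $M_t$ belong to the mover of round $t$, and the bit $c_t$ belongs to the other player. Regard $M_0$ as the constant $S$.

The winner is determined by a decision tree. It reads $c_1,c_2,\dots$ up to the first $c_t=1$. It then reads $M_{t-1}$, $M_t$, and the input in the condition of this move, if there is one. The mover of round $t$ wins iff $M_{t-1}\to M_t$ is a legal move. If all $c_t$ are 0, then $\forall$ wins.

This tree has $O(R\cdot4^\ell)$ branches. Let $\phi$ consist of the negations of the branches won by $\forall$. Distinct branches are incompatible, so every branch won by $\exists$ is a model of $\phi$. Thus, **for either player $P$, every branch won by $P$ is an axiom for $P$.**

To prove part 1 of the theorem, let the winner of the graph game follow its strategy and set $c_t=1$ exactly after an illegal move of the opponent. While all $c_t$ are 0, all moves are legal, and this cannot last $R$ rounds. At the first $c_t=1$ the tree examines a legal move of the winner or an illegal move of the opponent. So the same player wins $\mathcal Q.\phi$.

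### 4.2 Recovering the Definitions

Fix a player $P$ and a total assignment $a$ to the inputs of $P$. All derivations in this subsection are for $P$, from $\Gamma(\Psi)$. Put
$$Z_t=\{c_1=0,\dots,c_t=0\},\qquad [t,p]=a\cup Z_t\cup\{M_t=p\},\qquad [0,S]=a .$$

**Lemma 1.** *Let $t<R$. Let $\rho$ be compatible with $[t,p]$ and assign only variables preceding $M_{t+1}$. In each of the following cases, $P$ obtains $[t,p]\cup\rho$ in $O(2^\ell)$ further steps.*

1. *$P$ moves in round $t+1$ and has obtained $[t+1,q]\cup\rho$ for some move $p\to q$ whose condition, if any, is true under $a\cup\rho$.*
2. *$O$ moves in round $t+1$, and $P$ has obtained $[t+1,q]\cup\rho$ for all moves $p\to q$ except those whose condition is false under $a\cup\rho$.*

*Proof.* Let $\sigma_q=[t,p]\cup\rho\cup\{M_{t+1}=q\}$. Note that $\sigma_q\cup\{c_{t+1}=0\}$ contains $[t+1,q]\cup\rho$.

In case 1, $\sigma_q\cup\{c_{t+1}=1\}$ contains a branch won by $P$. Resolve on $c_{t+1}$, which $O$ owns, and then reduce $M_{t+1}$.

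In case 2, for every string $q$, either $\sigma_q\cup\{c_{t+1}=0\}$ is obtained or $\sigma_q\cup\{c_{t+1}=1\}$ contains a branch won by $P$. Reduce $c_{t+1}$, which $P$ owns, and finish by a case split on $M_{t+1}$. ∎

Let $t_i\in\{2i-1,2i\}$ be the round in which $O$ announces $g_i$, and let $t_0=0$. Let $\hat g_i$ be the first variable of $M_{t_i}$; it is owned by $O$. For an input put $\hat x=x$. For an assignment $\lambda$ to nodes, $\hat\lambda$ results from renaming each $v$ to $\hat v$.

Let $B_i$ extend $a\cup Z_{t_i}$ by fixing the last $\ell-1$ bits of $M_{t_j}$ to those of $A(t_j,0)$, for $1\le j\le i$. Then $a=B_0\subseteq\dots\subseteq B_m$, and
$$B_i\cup\{\hat g_i=b\}=B_{i-1}\cup[t_i,A(t_i,b)]. \tag{1}$$
Observe that $B_i$ does not record any announcement of $P$.

Three more terms are needed.

- A pair $(t,p)$ is *timely* if $t+h(p)<R$. This holds if $p$ is reachable from $S$ in $t$ moves. If $(t,p)$ is timely and $p\to q$ is a move, then $(t+1,q)$ is timely.
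- A value $\gamma$ *favors $P$ at $(t,b)$* if either $\gamma=b$ and $P$ moves in round $t+1$, or $\gamma\ne b$ and $O$ moves in round $t+1$.
- A *case* for a gate $g$ with arguments $v,w$ is an assignment $\tau$ to $\hat v,\hat w$ that is compatible with $a$. We write $\tau(g)$ for the NAND of the two values.

**Lemma 2.** *In $\mathrm{poly}(|\Psi|)$ steps, $P$ obtains all the following assignments. Here $\tau$ ranges over the cases for $g_i$, and all pairs in square brackets are required to be timely.*

- (U) $B_{i-1}\cup[t,D(g_i,b)]\cup\tau$, *where $t>t_{i-1}$ and $\tau(g_i)$ favors $P$ at $(t,b)$.*
- (L) $B_i\cup\tau\cup\{\hat g_i=1-\tau(g_i)\}$.
- (W) $B_i\cup[t,D(v,b)]\cup\{\hat v=\gamma\}$, *where $t>t_i$ and $\gamma$ favors $P$ at $(t,b)$. Here either $v=g_i$, or $i=0$ and $v$ is an input for which $v=\gamma$ is compatible with $a$.*

*Proof.* We use induction on the nodes. In (U) and (W) it is enough to treat $b=1$. Indeed, the only move from $D(v,0)$ leads to $D(v,1)$, and a value that favors $P$ at $(t,0)$ favors $P$ at $(t+1,1)$. So Lemma 1 gives the case $b=0$.

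*(W) for an input $x$.* If $O$ is to move, then $\gamma=0$. The condition of the only move is false, and Lemma 1(2) applies. If $P$ is to move, then $\gamma=1$. Lemma 1(2) gives $[t+1,\mathit{End}]$, since $\mathit{End}$ has no moves. Then Lemma 1(1) applies.

*(U) for $g_i$.* Use Lemma 1 with $\rho=B_{i-1}\cup\tau$. This is compatible with $[t,D(g_i,1)]$ because $t>t_{i-1}$. If $P$ is to move, then $\tau(g_i)=1$, so some argument $v$ has the value 0. This value favors $P$ at $(t+1,1)$, and (W) for $v$ supplies the premise of Lemma 1(1). If $O$ is to move, both arguments have the value 1. This value favors $P$ at $(t+1,1)$, and (W) for the arguments supplies the premises of Lemma 1(2).

*(L) for $g_i$.* Let $b=1-\tau(g_i)$. In round $t_i+1$, player $P$ can move from $A(t_i,b)$ to $D(g_i,b)$. The value $\tau(g_i)$ favors $P$ at $(t_i+1,b)$. Hence (U) and Lemma 1(1) give $B_{i-1}\cup[t_i,A(t_i,b)]\cup\tau$, which is (L) by (1).

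*(W) for $g_i$.* Make a case split on those renamed arguments of $g_i$ that $O$ owns; the others are fixed by $a$. The cases with $\tau(g_i)=\gamma$ are covered by (U), and the remaining ones by (L). ∎

**Lemma 3.** *If $\lambda$ is the assignment falsifying a clause of $\Psi^P$ and is compatible with $a$, then $P$ obtains $B_m\cup\hat\lambda$ in $\mathrm{poly}(|\Psi|)$ steps.*

*Proof.* For a clause of the gate $g_i$, every extension of $\lambda$ to the arguments violates the gate. So (L) and a case split suffice.

For the output clause we need $\rho=B_m\cup\{\hat g_m=o\}$, where $o=1$ if $P=\exists$ and $o=0$ if $P=\forall$. Round $2m+2$ belongs to $\forall$, so $o$ favors $P$ at $(2m+1,0)$. Thus (W) gives $[2m+1,D(g_m,0)]\cup\rho$.

If $P=\exists$, Lemma 1(1) gives $[2m,A(2m,1)]\cup\rho$, which equals $\rho$ by (1).

If $P=\forall$, note that the only move from $A(2m,0)$ leads to $D(g_m,0)$. So Lemma 1(2) gives $[2m,A(2m,0)]\cup\rho$. Then Lemma 1(1) gives $[2m-1,A(2m-1,0)]\cup\rho=\rho$. ∎

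It remains to discharge the context $B_m$. For this, $P$ must show that it survives its own announcements.

**Lemma 4.** *Let $\rho$ be an assignment to inputs that is compatible with $a$. If $P$ has obtained $B_m\cup\rho$, it obtains $a\cup\rho$ in $\mathrm{poly}(|\Psi|)$ further steps.*

*Proof.* For $i=m,\dots,1$ we pass from $B_i\cup\rho$ to $B_{i-1}\cup\rho$. If $t_i=1$, this is Lemma 1(2) at the position $S$.

Otherwise $t=t_i-1=t_{i-1}+1$ is the round in which $P$ announces $g=g_{\lceil t/2\rceil}$, and $g$ is $g_{i-1}$ or $g_i$. Let $\sigma$ be any extension of $B_{i-1}\cup\rho$ to the renamed arguments of $g$ and, if $i>1$, to $\hat g_{i-1}$. By a case split it suffices to obtain $\sigma$. By (1), $\sigma$ contains $[t-1,p]$, where $p$ is $S$ or an announcement of round $t-1$. Let $\gamma$ be the NAND of the values that $\sigma$ gives to the renamed arguments of $g$.

Player $O$ has two kinds of moves from $A(t,\gamma)$.

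- A move to $A(t+1,b)$. The assignment $[t+1,A(t+1,b)]\cup\sigma$ contains $B_i\cup\rho$, so it is obtained.
- The move to $D(g,\gamma)$. The value $\gamma$ favors $P$ at $(t+1,\gamma)$, so $[t+1,D(g,\gamma)]\cup\sigma$ is obtained by (U).

Lemma 1(2) gives $[t,A(t,\gamma)]\cup\sigma$. Then Lemma 1(1) gives $[t-1,p]\cup\sigma=\sigma$. ∎

### 4.3 The Encoding Simulates Dual Proofs

*Proof of Theorem 1, part 2.* Let $\lambda_1,\dots,\lambda_s=\emptyset$ be the dual proof. Let $J$ be the set of levels that $P$ owns in $\mathcal P$, so $|J|\le\lceil d/2\rceil$.

For $k\in\{1,\dots,s\}^J$, let $a_k$ assign each block $j\in J$ as $\lambda_{k_j}$ does, with 0 for the missing variables. Call $k$ *admissible* if each $\lambda_{k_j}$ assigns only inputs of level at most $j$, and
$$V_k=a_k\cup\bigcup_{j\in J}\lambda_{k_j}$$
is an assignment. We obtain $V_k$ for all admissible $k$, in lexicographic order. For $k=(s,\dots,s)$ the assignment $V_k$ contains only variables of $P$, and it reduces to the empty line.

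Fix $k$, and apply Section 4.2 with $a=a_k$. Let $p^*$ be the minimum of $s$ and all $k_j$. By induction on $p\le p^*$, we obtain $B_m\cup V_k\cup\hat\lambda_p$ whenever $\lambda_p$ is compatible with $V_k$.

*Axiom.* Apply Lemma 3.

*Resolution on $v$.* If $V_k$ assigns $v$, then one premise is contained in $V_k\cup\lambda_p$, and we are done. Otherwise $O$ owns $\hat v$ and both premises are compatible with $V_k$, so we resolve on $\hat v$.

*Reduction from $\lambda_r$ at level $j$.* The line $\lambda_r$ assigns only inputs of level at most $j$, and $r<p\le k_j$. Let $k'$ agree with $k$ below $j$, have $k'_j=r$, and equal $s$ above $j$. Below level $j$, the set $V_{k'}$ is contained in $V_k\cup\lambda_p$. From level $j$ on, it coincides with $a_{k'}$. Thus $k'$ is admissible and precedes $k$, so $V_{k'}$ is already obtained. Reducing its variables of level at least $j$ gives a subset of $V_k\cup\lambda_p$.

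Since $\lambda_{p^*}\subseteq V_k$, we have obtained $B_m\cup V_k$, and Lemma 4 gives $V_k$. There are at most $s^{|J|}$ tuples, each costs $s\cdot\mathrm{poly}(|\Psi|)$ lines, and all steps are explicit. ∎

## 5 Reaching Extended Frege

Theorem 1 gives each player the use of all gates of a circuit. These gates can be the extension variables of an ER proof. We use two published results.

**Fact 1** (Cook [9]). The theory PV proves that a CNF with an ER refutation is unsatisfiable. Moreover, call a pair $(L_0,L_1)$ *provably disjoint* if PV proves that no string has NP witnesses for both sets. For such a pair one can compute from $z$, in polynomial time:

- disjoint circuits $\alpha(X)$ and $\beta(Y)$, satisfiable iff $z\in L_0$ and iff $z\in L_1$, respectively;
- an ER refutation of $\mathrm{Def}(\alpha)\land\mathrm{Def}(\beta)\land\alpha\land\beta$.

Inside formulas, the name of a circuit stands for its output gate.

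**Fact 2** (Beyersdorff, Bonacina, Chew, and Pich [5]). From an extended QBF Frege refutation of a prenex QBF one can compute in polynomial time a circuit for each universal variable, reading only earlier variables. One can also compute an Extended Frege proof that the matrix is false whenever the universal variables agree with these circuits.

Accordingly, a *certificate for $P$* on a circuit QBF $\Psi$ has two parts. The first is a circuit for each input of $P$, reading only earlier inputs. The second is an ER refutation of the matrix of $\Psi^P$ together with clauses saying that the inputs of $P$ agree with these circuits. Let $\mathrm{CP}$ be the pair defined like $\mathrm{QP}$ from certificates of bit length at most $s$.

By Fact 2, extended QBF Frege refutations of $\Psi^P$ give certificates in polynomial time. Hence so do dual proofs, and refutations of $\Psi^P$ in long-distance Q-resolution, IRM-calc, or Merge Resolution [8]. So do the negation-refutations of [13], after substituting $C$ for each $n_C$.

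**Lemma 5.** *The pairs $\mathrm{Can}(\mathrm{ER})$ and $\mathrm{CP}$ are provably disjoint.*

*Proof.* For the first pair this is Fact 1. For the second, argue in PV. Given certificates for both players, evaluate their circuits in prefix order, and then evaluate $K$. This polynomial-time computation gives an assignment that agrees with both strategies and satisfies all gate definitions. Depending on the output of $K$, it satisfies one of the two refuted CNFs. This contradicts the soundness of ER. ∎

**Lemma 6.** *Every provably disjoint pair reduces to $\mathrm{Can}(\mathrm{ER})$ and to $\mathrm{DP}$.*

*Proof.* Given $z$, take $\alpha$, $\beta$, and the ER refutation $\pi$ from Fact 1.

The first reduction is standard [17,18]. Output $\mathrm{Def}(\alpha)\land\alpha$ with a sufficiently large polynomial bound. This CNF is satisfiable if $z\in L_0$. If $z\in L_1$, restrict $\pi$ by a satisfying input of $\beta$ and its gate values.

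For the second reduction, let $K_z$ consist of $\alpha$, $\beta$, the extension gates of $\pi$, a gate $g'=\mathrm{NAND}(\alpha,\alpha)$, and the output $g=\mathrm{NAND}(g',\beta)$. It computes $\alpha\lor\lnot\beta$. Output $\Delta_z=\exists X\forall Y.K_z$ with a sufficiently large polynomial bound.

If $\alpha(a)=1$, restrict the matrix of $\Delta_z^\exists$ by $a$. Unit propagation derives $\alpha$, $\bar g'$, and $g$, which contradicts $\bar g$.

If $\beta(b)=1$, restrict the matrix of $\Delta_z^\forall$ by $b$. Unit propagation derives $\beta$ and, using $g$, also $\bar g'$ and $\alpha$. The restriction of $\pi$ by $b$ completes a resolution refutation.

In each case we have restricted only the universal variables of the QCNF in question. Undoing the restriction gives a derivation of a purely universal clause, which reduces to the empty clause. ∎

**Theorem 2.** $\mathrm{QP}\equiv\mathrm{DP}\equiv\mathrm{CP}\equiv\mathrm{Can}(\mathrm{ER})$.

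*Proof.* Lemmas 5 and 6 give $\mathrm{CP}\le\mathrm{Can}(\mathrm{ER})\le\mathrm{DP}$. Theorem 1 with $d=2$ gives $\mathrm{DP}\le\mathrm{QP}$.

For $\mathrm{QP}\le\mathrm{CP}$, write the given QCNF as a circuit QBF $\Psi$. An axiom for $P$ fixes the value of the matrix in favor of $P$. So the negation of the axiom has a short propositional derivation from the matrix of $\Psi^P$. Negating all lines therefore turns a proof for $P$ into an extended QBF Frege refutation of $\Psi^P$ of polynomial size. Now apply Fact 2. ∎

By the result of Krajíček and Pudlák [15] on Extended Frege, it follows that polynomial-size circuits cannot separate $\mathrm{QP}$ unless they can break RSA.

A reduction between pairs need not preserve truth when the size bound is too small. The next theorem repairs this by letting the formula guess a proof, as in [16].

**Theorem 3.** *There is a polynomial-time map from $(\Psi,1^s)$, with $\Psi$ any circuit QBF, to a QCNF $E$ with the following properties.*

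1. *For every $s$, the formulas $E$ and $\Psi$ have the same truth value.*
2. *For either player $P$, if $\Psi$ has a certificate for $P$ of length at most $s$, then $E$ has a proof for $P$ of size $\mathrm{poly}(|\Psi|+s)$.*

*Proof.* Let $\Psi=\mathcal P.K$ and $z=(\Psi,1^s)$. Take $\alpha,\beta,\Delta_z$ from Lemma 6 for the pair $\mathrm{CP}$. The QCNF $\Gamma=\Gamma(\Delta_z)$ has property 2, by Lemma 6 and Theorem 1. If $\Psi$ is true, then $\beta$ is unsatisfiable, and so $\Gamma$ is true.

On variables disjoint from those of $\Gamma$, let $\Theta$ have the matrix
$$\mathrm{Def}(\alpha)\land\bigwedge_{C\text{ a clause of }\Psi^\forall}(\alpha\lor C).$$
Its prefix quantifies the nodes of $\alpha$ existentially and continues with the prefix of $\Psi^\forall$. The formula $\Theta$ is true iff $\alpha$ is satisfiable or $\Psi$ is true. Certificates are sound, so this holds iff $\Psi$ is true.

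Let $E$ be $\Gamma\land\Theta$, with the prefix of $\Theta$ placed after that of $\Gamma$. Property 1 follows.

A refutation of $\Gamma$ is a refutation of $E$. If $\exists$ has a certificate of length at most $s$, then a satisfying input of $\alpha$ with its gate values is a model $\mu$ of the matrix of $\Theta$. It assigns only existential variables that follow all variables of $\Gamma$. Add $\mu$ to each axiom in the term-resolution proof of $\Gamma$, and reduce it immediately. ∎

## 6 The Price: Alternation

The encoding of Section 4 adds a number of blocks linear in the number of gates. With a bounded number of blocks, the strength of the two calculi is that of propositional resolution. The proof refutes a formula that describes a proof, as in work on reflection principles [2,17].

**Theorem 4.** *From a QCNF $\Phi$ and $1^s$ one can compute in polynomial time a CNF $F$ with the following properties.*

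1. *If $\Phi$ has a term-resolution proof of size at most $s$, then $F$ is satisfiable.*
2. *If $\Phi$ has $d$ blocks and a QU-resolution refutation of size at most $s$, then $F$ has a resolution refutation of size $s^d\cdot\mathrm{poly}(|\Phi|+s)$.*

*Consequently, $\mathrm{QP}_d\equiv\mathrm{Can}(\mathrm{Res})$ for every fixed $d\ge1$.*

*Proof.* By repeating an axiom, we may assume that proofs have exactly $s$ lines.

**The formula.** The CNF $F$ describes a term-resolution proof with lines $1,\dots,s$. It has three kinds of variables.

- $\langle l\in t\rangle$ says that line $t$ contains the literal $l$.
- $\langle t:w\rangle$ says that line $t$ has the justification $w$. This is "axiom", or $(t_0,t_1,u)$ for a resolution in which line $t_b$ contains $u=b$, or $(t',j)$ for a reduction from line $t'$ at the existential level $j$. Only premises smaller than $t$ are allowed.
- $\langle t,j,r\rangle$, for an existential level $j$, says that the level-$j$ literals of line $t$ are true when each variable $x$ of that level is set to $\langle x\in r\rangle$.

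Its clauses are the following, for all applicable indices.

- (F1) $\lnot\langle l\in s\rangle$ and $\bigvee_w\langle t:w\rangle$.
- (F2) $\langle t:\text{axiom}\rangle\to\bigvee_{l\in C}\langle l\in t\rangle$, for each clause $C$ of $\Phi$.
- (F3) For $w=(t_0,t_1,u)$ and $b\in\{0,1\}$:
  - $\langle t:w\rangle\land\langle l\in t_b\rangle\to\langle l\in t\rangle$, for $l$ other than the literal $u=b$;
  - $\langle t:w\rangle\land\langle t,j,r\rangle\to\langle t_b,j,r\rangle$.
- (F4) For $w=(t',j)$:
  - $\langle t:w\rangle\to\lnot\langle l\in t'\rangle$, for $\mathrm{lv}(l)>j$;
  - $\langle t:w\rangle\land\langle l\in t'\rangle\to\langle l\in t\rangle$, for $\mathrm{lv}(l)<j$;
  - $\langle t:w\rangle\land\langle t,i,r\rangle\to\langle t',i,r\rangle$, for $i<j$.
- (F5) $\langle t,j,t\rangle$ and $\langle t,j,r\rangle\lor\bigvee_{\mathrm{lv}(l)=j}\langle l\in t\rangle$.
- (F6) For $x$ of level $j$:
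  - $\langle t,j,r\rangle\land\langle x\in t\rangle\to\langle x\in r\rangle$;
  - $\langle t,j,r\rangle\land\langle\bar x\in t\rangle\to\lnot\langle x\in r\rangle$.

Every term-resolution proof satisfies these clauses under the intended reading. This proves part 1.

**Notation for the refutation.** Let $\lambda_1,\dots,\lambda_s=\emptyset$ be a QU-resolution refutation of $\Phi$. For $k\in\{1,\dots,s\}^d$ define a substitution $\sigma_k$. It maps a universal variable of level $j$ to its value in $\lambda_{k_j}$, or to 0 if there is none. It maps an existential variable $x$ of level $j$ to $\langle x\in k_j\rangle$.

The following conjunctions say that a line of one of the two proofs holds under $\sigma_k$.

- $H_k(p)$ is the conjunction of $\sigma_k(l)$ for $l\in\lambda_p$, with constants 1 omitted.
- $G_k(t)$ is the conjunction of $\langle t,j,k_j\rangle$ for all existential levels $j$, and of $\lnot\langle l\in t\rangle$ for all universal literals $l$ with $\sigma_k(l)=0$.

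Call $k$ *admissible* if, for each universal level $j$, the line $\lambda_{k_j}$ has no variable above level $j$. Define a conjunction $V_k$ as follows. A universal level $j$ contributes $H_k(k_j)$. An existential level $j$ contributes $G_k(k_j)$ and all $\lnot\langle l\in k_j\rangle$ with $\mathrm{lv}(l)>j$.

A conjunction is *excluded* if it is contradictory, or if a subclause of its negation has been derived from $F$. Suppose that unit propagation in $F$ from $V$ yields a conflict, or all conjuncts of an excluded conjunction. Then $V$ can be excluded in at most as many steps as $F$ has variables.

We exclude $V_k$ for all admissible $k$, in lexicographic order. This refutes $F$, because $V_{(s,\dots,s)}$ follows from (F1) and (F5) by propagation.

Fix $k$. For $r<k_j$, let $k[j,r]=(k_1,\dots,k_{j-1},r,s,\dots,s)$. This tuple precedes $k$, and its substitution agrees with $\sigma_k$ below level $j$. We use the following observation.

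$(*)$ *Propagation from $V_k$ yields everything that the levels $i\ne j$ contribute to $V_{k[j,r]}$.*

Indeed, for universal $i<j$ the contribution is unchanged. For existential $i<j$, the conjuncts about levels up to $i$ are unchanged. The others follow, using (F5), from the conjuncts $\lnot\langle l\in k_i\rangle$ of $V_k$. For $i>j$ the contribution is empty or follows from (F1) and (F5).

Let $t^*$ be the minimum of $s$ and the $k_j$ at existential levels. Let $p^*$ be the minimum of $s$ and the $k_j$ at universal levels.

**Step 1.** For each axiom $\lambda_p$, falsifying a clause $C$, we exclude $V_k\land H_k(p)\land G_k(t)$ by induction on $t\le t^*$. Assume that this conjunction is not contradictory. By (F1), it suffices to exclude it together with each $\langle t:w\rangle$.

- Let $w$ be "axiom". For universal $l\in C$ we have $\sigma_k(l)=0$, so $G_k(t)$ contains $\lnot\langle l\in t\rangle$. For existential $l\in C$, the same literal follows from $H_k(p)$, $G_k(t)$, and (F6). This falsifies (F2).
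- Let $w=(t_0,t_1,u)$ and $b=\sigma_k(u)$. Then (F3) yields $G_k(t_b)$, and the induction hypothesis applies.
- Let $w=(t',j)$. Then $t'<t\le k_j$, and $k'=k[j,t']$ is admissible. The clauses (F4) and (F5) yield the contribution of level $j$ to $V_{k'}$. By $(*)$ we get all of $V_{k'}$, which is already excluded.

The conjunction $G_k(t^*)$ is part of $V_k$, or $t^*=s$ and it follows by propagation. Hence $V_k\land H_k(p)$ is excluded for every axiom $\lambda_p$.

**Step 2.** We exclude $V_k\land H_k(p)$ for all $p\le p^*$, by induction on $p$.

- Axioms were treated in Step 1.
- Let $\lambda_p$ be a resolvent on $v$. If $\sigma_k(v)$ is a constant, use the premise that agrees with it. Otherwise resolve on the variable $\sigma_k(v)$.
- Let $\lambda_p$ come from $\lambda_r$ by a reduction at level $j$. Then $r<p\le k_j$, and $k'=k[j,r]$ is admissible. The level-$j$ literals of $\lambda_r$ become 1 under $\sigma_{k'}$, so $H_{k'}(r)$ is contained in $H_k(p)$. By $(*)$ we get $V_{k'}$, which is already excluded.

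Since $H_k(p^*)$ is contained in $V_k$, we have excluded $V_k$. Each of the at most $s^d$ tuples costs $\mathrm{poly}(|\Phi|+s)$ steps. This proves part 2, and hence $\mathrm{QP}_d\le\mathrm{Can}(\mathrm{Res})$.

For the converse reduction, quantify a CNF with $n$ variables existentially. A satisfying assignment gives a term-resolution proof of size $n+1$, and a resolution refutation is a Q-resolution refutation. ∎

**Theorem 5.** *The following are equivalent.*

- (a) $\mathrm{Can}(\mathrm{ER})\le\mathrm{Can}(\mathrm{Res})$.
- (b) *Theorem 3 holds for a map that adds only a constant number of blocks.*
- (c) *For some constant $c$, there is a polynomial-time, truth-preserving map from $(\Psi,1^s)$, with $\Psi=\exists X\forall Y.K$, to QCNFs with at most $c$ blocks, with this property: for either player, a dual proof of size at most $s$ implies a proof of the QCNF of size $\mathrm{poly}(|\Psi|+s)$.*

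*Proof.* Statement (b) implies (c), since dual proofs give certificates of polynomial length. Statement (c) gives $\mathrm{DP}\le\mathrm{QP}_c$, which implies (a) by Theorems 2 and 4.

Assume (a). Then $\mathrm{CP}\le\mathrm{Can}(\mathrm{Res})$ by Theorem 2. Let $F$ be the CNF that this reduction produces from $(\Psi,1^s)$. In the proof of Theorem 3, replace $\Gamma$ by
$$\exists e\,\exists\,\mathrm{var}(F)\ \forall Y\ \exists\,\mathrm{gates}(\beta).\ \bigwedge_{C\in F}(\bar e\lor C)\ \land\bigwedge_{C\in\mathrm{Def}(\beta)\land\bar\beta}(e\lor C).$$
We check the properties of $\Gamma$ that were used there.

If $\Psi$ is true, then $\beta$ is unsatisfiable, and $\exists$ wins with $e=0$.

If $\exists$ has a certificate of length at most $s$, then $F$ is satisfiable. A satisfying assignment with $e=1$ is a purely existential model, which reduces to the empty line.

If $\forall$ has such a certificate, the short refutation of $F$ yields the clause $\bar e$. Propagation under a satisfying input of $\beta$, followed by reductions, yields the clause $e$.

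The rest of that proof is unchanged, and $E$ has at most five more blocks than $\Psi$. ∎

## 7 Summary, Conclusions, and Future Work

The weakness found in [13] is real for the standard encoding, and Proposition 1 shows that negation does not remove it for Q-resolution. At the level of proof size, however, it is not inherent in CNF. For a fixed number of input blocks, one CNF lets plain term-resolution and Q-resolution match dual proofs. With a size bound, one CNF lets them match extended QBF Frege on all inputs.

The resource that these encodings use is alternation. Dual proofs reach the canonical pair of Extended Frege with two input blocks. On a single CNF, any fixed number of blocks gives exactly the canonical pair of resolution, and an unbounded number gives exactly that of Extended Frege. So non-CNF reasoning has an advantage at bounded alternation, surviving every re-encoding with a size bound, precisely if these two pairs are inequivalent. We do not prove that they are; doing so would imply $\mathrm{P}\ne\mathrm{NP}$.

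Two questions remain. Can the dependence on $d$ in Theorem 1 be removed without giving the encoder a size bound? And can the simulations be carried out by a solver whose decisions follow the prefix order?

## References

1. C. Ansótegui, C. Gomes, B. Selman. The Achilles' heel of QBF. AAAI 2005.
2. A. Atserias, M. L. Bonet. On the automatizability of resolution and related propositional proof systems. Inf. Comput. 189, 2004.
3. O. Beyersdorff, J. Blinkhorn, M. Mahajan, T. Peitl. Hardness characterisations and size-width lower bounds for QBF resolution. ACM Trans. Comput. Log. 24, 2023.
4. O. Beyersdorff, B. Böhm. Understanding the relative strength of QBF CDCL solvers and QBF resolution. Log. Methods Comput. Sci. 19, 2023.
5. O. Beyersdorff, I. Bonacina, L. Chew, J. Pich. Frege systems for quantified Boolean logic. J. ACM 67, 2020.
6. O. Beyersdorff, L. Chew, J. Clymo, M. Mahajan. Short proofs in QBF expansion. SAT 2019.
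7. A. Chandra, D. Kozen, L. Stockmeyer. Alternation. J. ACM 28, 1981.
8. L. Chew, F. Slivovsky. Towards uniform certification in QBF. Log. Methods Comput. Sci. 20, 2024.
9. S. Cook. Feasibly constructive proofs and the propositional calculus. STOC 1975.
10. S. Cook, R. Reckhow. The relative efficiency of propositional proof systems. J. Symb. Log. 44, 1979.
11. E. Giunchiglia, M. Narizzano, A. Tacchella. Clause/term resolution and learning in the evaluation of quantified Boolean formulas. J. Artif. Intell. Res. 26, 2006.
12. A. Goultiaeva, F. Bacchus. Exploiting QBF duality on a circuit representation. AAAI 2010.
13. M. Janota. An Achilles' heel of term-resolution. arXiv:1704.01071, 2017.
14. H. Kleine Büning, M. Karpinski, A. Flögel. Resolution for quantified Boolean formulas. Inf. Comput. 117, 1995.
15. J. Krajíček, P. Pudlák. Some consequences of cryptographical conjectures for $S^1_2$ and EF. Inf. Comput. 140, 1998.
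16. T. Pitassi, R. Santhanam. Effectively polynomial simulations. ICS 2010.
17. P. Pudlák. On reducibility and symmetry of disjoint NP pairs. Theor. Comput. Sci. 295, 2003.
18. A. Razborov. On provably disjoint NP-pairs. ECCC TR94-006, 1994.
19. A. Sabharwal, C. Ansótegui, C. Gomes, J. Hart, B. Selman. QBF modeling: exploiting player symmetry for simplicity and efficiency. SAT 2006.
20. A. Van Gelder. Contributions to the theory of practical quantified Boolean formula solving. CP 2012.
21. L. Zhang. Solving QBF with combined conjunctive and disjunctive normal form. AAAI 2006.
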